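# Instance-Optimal Good-Action Identification in High-Dimensional Gaussian Process Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finding an action whose value exceeds a known threshold $\eta$, using noisy samples of a function of RKHS norm at most $B$ on the $d$-dimensional unit ball. We determine how the sample complexity grows with $d$ at fixed accuracy. Every function has an integer *order*, which sets its exponent of $d$. A single algorithm attains this exponent, and no algorithm improves on it even when told the function up to a rotation and a small perturbation. We deduce the minimax exponent as a function of the threshold and the margin, and find a phase transition. For the Matérn-$\nu$ kernel with $\nu>2$, it occurs at $\eta_c=B/\sqrt{\nu-1}$. Below $\eta_c$, a margin of $\Delta$ requires $d^{\Theta(\Delta^{-2/\nu})}$ samples. Above $\eta_c$, one power of $d$ suffices for every margin. The lenient regret undergoes the same transition.

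## 1 Introduction

Gaussian process (GP) methods are now applied to black-box functions of hundreds of variables, with length-scales proportional to the diameter of the domain (Hvarfner et al., 2024). Their regret theory mostly treats the dimension as a constant and lets the accuracy tend to zero. In high dimension, the opposite regime is the relevant one: the user wants a sufficiently good point, and the question is how its cost depends on $d$.

Cai, Gomes and Scarlett (2021) formalized this goal through *lenient regret* and *good-action identification*. They argued that standard bounds are driven by tiny bumps and by very fine optimization, and they observed experimentally that knowing the threshold helps. Their bounds depend neither on the threshold nor on the individual function. This leaves open what makes a good action easy or hard to find.

We answer this question on the ball, for a class of kernels that includes the squared exponential (SE) kernel and every Matérn kernel.

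- **Instance optimality (Theorem 1).** One algorithm has the locally optimal exponent of $d$ for every function in the RKHS ball. The exponent lies in $\{0,2,3,4,\dots\}$. Knowing the threshold can reduce the stopping time by an arbitrarily large power of $d$ (Corollary 1).
- **The minimax exponent (Theorem 2).** The worst-case exponent for a given threshold and margin is determined by a variational problem that does not involve $d$.
- **A critical threshold (Theorem 3).** As the margin shrinks, the exponent diverges below an explicit level $\eta_c$ and stays bounded above it.

### 1.1 Related Work

For fixed $d$, nearly matching regret bounds are known (Valko et al., 2013; Scarlett et al., 2017; Li and Scarlett, 2022), with recent refinements by Iwazaki (2026) and Ma and Scarlett (2026). Shekhar and Javidi (2022) give instance-dependent bounds, and Takeno and Iwazaki (2026) bound the lenient regret of Thompson sampling, also for fixed $d$. Katz-Samuels and Jamieson (2020) study the instance-wise cost of finding a good arm among finitely many.

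The closest high-dimensional results assume a known structure. Huang et al. (2021) obtain the optimal factor $d^p$ for low-rank, orthogonally decomposable polynomials of degree $p$, using a noisy power method. Lattimore and Hao (2021) treat phase retrieval, and Rajaraman et al. (2024) treat ridge functions. Our direction finder builds on the noisy power method, but needs no assumption on rank, eigengap or decomposability.

Our notion of order is inspired by the leap complexity of supervised learning (Abbe et al., 2023; Bietti et al., 2023). The link between harmonic degree and powers of $d$ is familiar from kernel regression (Ghorbani et al., 2021). Our termination argument is an energy increment in the style of Frieze and Kannan (1999).

## 2 Problem Setup

Let $D$ be the closed unit ball of $\mathbb R^d$. A possibly randomized algorithm chooses $x_t\in D$ and observes $y_t=f(x_t)+z_t$, with independent $z_t\sim N(0,\sigma^2)$ and $\sigma>0$. We assume $f\in\mathcal F_k(B)=\{f:\|f\|_k\le B\}$, and write $f^*=\max_Df$ and $k_x=k(\cdot,x)$. The kernel is
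$$k(x,x')=\psi(\|x-x'\|^2),\qquad \psi(z)=\mathbb E\,e^{-Sz/2},$$
for a random variable $S>0$. The SE kernel with length-scale $l$ has $S=l^{-2}$. The Matérn-$\nu$ kernel has $S=\nu/(l^2G)$ with $G\sim\mathrm{Gamma}(\nu,1)$.

Let $J_r$ be Poisson with mean $Sr^2$ given $S$, and define
$$\tau_p(r)=\sqrt{\mathbb P(J_r>p)},\qquad \alpha(0)=0,\qquad \alpha(p)=\max\{p,2\}\ \text{ for }p\ge1 .$$

The law of $S$, the values $B$ and $\sigma$, and all thresholds and accuracies are fixed, and $d$ is sufficiently large in terms of them. Constants, and the powers of $\log d$ hidden by $\tilde O$, may depend on these quantities. They never depend on $f$.

### 2.1 Good Actions and Lenient Regret

In good-action identification, the algorithm is given $\eta>0$ and must stop and return $\hat x$ with $f(\hat x)\ge\eta$. The instance has *margin* $\Delta$ if $f^*\ge\eta+\Delta$.

The indicator lenient regret is $\sum_{t\le T}\mathbf 1\{f^*-f(x_t)>\Delta\}$. The large-gap and hinge versions of Cai et al. are at most $2B$ times this quantity.

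### 2.2 The Order of a Function

Throughout, $W$ is a subspace with $1\le\dim W\le d/2$, and $n=d-\dim W$. Write $x\in D$ as $x=w+ru$, where $w\in W$, $r\ge0$, and $u$ is a unit vector in $W^\perp$. Expanding $u\mapsto f(w+ru)$ in spherical harmonics gives
$$f=\sum_{i\ge0}H_i^Wf,$$
where $H_i^Wf$ has degree $i$ in $u$. In particular, $H_0^Wf(x)$ is the mean value obtained by randomizing $u$. It describes what a learner can attain knowing only the directions in $W$.

Call $W$ **$(p,\epsilon)$-closed** if $\sum_{i=1}^p\|H_i^Wf\|_\infty\le\epsilon$. This means that no component of degree at most $p$ points appreciably out of $W$. The **order** of $f$ is
$$\operatorname{ord}_\epsilon(f,\eta)=\min\Big\{p\ge0:\ \max_DH_0^Wf\ge\eta+\epsilon\ \text{ for every $(p,\epsilon)$-closed }W\Big\}.$$

### 2.3 Subspace Search Algorithm

Given $p$ and $\epsilon$, let $\gamma=\epsilon/(4\max\{p,1\})$, and choose $\delta>0$ with $B\sqrt{2-2\psi(\delta^2)}\le\gamma$. Every function in $\mathcal F_k(B)$ then varies by at most $\gamma$ over distance $\delta$. The *grid* of $W$ is a smallest $\delta$-net of $\{(w,r):w\in W,\ r\ge0,\ \|w\|^2+r^2\le1\}$.

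The procedure $\mathsf{Search}(p,\epsilon)$ starts with any line $W$ and has two steps.

1. For each grid point $(w,r)$ and each $1\le j\le p$, let $A$ be the symmetric $j$-linear form on $W^\perp$ with $A(u,\dots,u)=H_j^Wf(w+ru)$ for unit $u$. Run the direction finder of Appendix A.2 on $A$. If it returns vectors, add them to $W$ and restart this step. Give up if this happens more than $16B^2/\gamma^2$ times.
2. For each grid point, draw a uniform unit vector $u\in W^\perp$ and sample $w+ru$ a total of $\lceil\log^2d\rceil$ times. Return the empirically best point $\hat x$ and its empirical mean $\hat y$.

**Subspace search** runs $\mathsf{Search}(p,\epsilon)$ for $p=0,1,2,\dots$. It stops and returns $\hat x$ as soon as $\hat y\ge\eta+\epsilon/4$.

## 3 Sample Complexity Bounds

All proofs are given in Appendix A.

### 3.1 Instance-Wise Bounds

**Theorem 1** (Instance optimality). *Fix $\eta,\epsilon>0$. Let $f\in\mathcal F_k(B)$ satisfy $f^*\ge\eta+3\epsilon$, and let $p=\operatorname{ord}_\epsilon(f,\eta)$. Then $p$ is bounded by a constant, and the following hold.*

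*(i) With probability $1-O(1/d)$, subspace search stops after $\tilde O(d^{\alpha(p)})$ samples and returns $\hat x$ with $f(\hat x)\ge\eta$.*

*(ii) If $p\ge1$, there exists $g\in\mathcal F_k(B)$ with $\|g-f\|_\infty\le\epsilon$ and the following property. For every algorithm using at most $cd^{\alpha(p)}$ samples, there is a rotation $Q$ such that, on $g\circ Q$, all sampled and returned points have value below $\eta+2\epsilon$ with probability at least $3/4$. Here $c>0$ is a constant.*

The algorithm in (ii) may know $g$, and $g$ does attain the level $\eta+2\epsilon$. Hence, up to the slack $\epsilon$ and logarithmic factors, knowing the shape of the function gives no advantage over subspace search.

**Corollary 1** (The value of the threshold). *Fix $p\ge1$ and $0<\Delta<\beta<B\tau_p(1)/4$. Let $f=\beta k_z$ for any $z\in D$.*

*(i) Given $\eta=f^*-\Delta$, subspace search with a small enough $\epsilon$ returns a good action after $\tilde O(d^2)$ samples, with probability $1-O(1/d)$.*

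*(ii) Suppose an algorithm is given no threshold, and stops with a $\Delta$-optimal point with probability at least $0.9$ on every function in $\mathcal F_k(B)$. Then it takes $\Omega(d^{p+1})$ samples on $f$ with probability at least $1/2$.*

### 3.2 Minimax Bounds

On the half-disc $\mathbb D=\{(t,r):r\ge0,\ t^2+r^2\le1\}$, define the kernel
$$\kappa((t,r),(t',r'))=\psi\big((t-t')^2+r^2+r'^2\big).$$
For $0<\eta<B$, let
$$M_p(\eta)=\sup\Big\{h(t,r)+\tau_p(r)\sqrt{B^2-\|h\|_\kappa^2}\ :\ (t,r)\in\mathbb D,\ \|h\|_\kappa\le B,\ \max_{\mathbb D}h\le\eta\Big\}.$$
Here $h$ represents a visible landscape that never exceeds the threshold. The remaining norm is spent on a hidden bump of degree greater than $p$.

The sequence $M_p(\eta)$ is nonincreasing. Taking $h=\eta\,\kappa(\cdot,(0,0))$ for the lower bound, we have
$$\eta\le M_p(\eta)\le\eta+B\tau_p(1).\tag{1}$$

**Theorem 2** (Minimax exponent). *Fix $\eta,\Delta>0$ with $\eta+\Delta\le B$, and fix $p\ge0$.*

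*(i) Suppose $M_p(\eta)<\eta+\Delta$. For a small enough $\epsilon$, subspace search finds a good action of every $f\in\mathcal F_k(B)$ with margin $\Delta$ in $\tilde O(d^{\alpha(p)})$ samples, with probability $1-O(1/d)$.*

*(ii) Suppose $M_p(\eta)>\eta+\Delta$. There is a constant $c>0$ such that, for every algorithm using at most $cd^{\alpha(p+1)}$ samples, some $f\in\mathcal F_k(B)$ with $f^*=\eta+\Delta$ makes all sampled and returned points have value below $\eta$ with probability at least $3/4$.*

Let $p$ be the least integer with $M_p(\eta)<\eta+\Delta$. Except on the boundary $M_{p-1}(\eta)=\eta+\Delta$, the minimax sample complexity is therefore $\tilde\Theta(d^{\alpha(p)})$. By committing to $\hat x$, this is also the minimax high-probability indicator lenient regret when $f^*=\eta+\Delta$ is known and $T\ge d^{\alpha(p)}$.

**Specialization to the SE kernel.** Here every $h$ factors as $h(t,r)=h(t,0)e^{-r^2/(2l^2)}$. The value $y=h(t,0)$ satisfies $y\le\eta$ and $|y|\le\|h\|_\kappa$, and the latter is an equality for $t=0$ and $h=y\,\kappa(\cdot,(0,0))$. Thus
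$$M_p(\eta)=\max_{0\le y\le\eta,\ \ 0\le a\le l^{-2}}\Big\{ye^{-a/2}+\sqrt{(B^2-y^2)\,\mathbb P(\mathrm{Poisson}(a)>p)}\Big\}.$$
For $l=1$ and small margins, evaluating this formula gives the following exponents, with rounded boundaries.

| $\eta/B$ | 0.58 to 1 | 0.33 to 0.58 | 0.15 to 0.33 |
|---|---|---|---|
| Samples | $\tilde\Theta(d^2)$ | $\tilde\Theta(d^3)$ | $\tilde\Theta(d^4)$ |

### 3.3 The Critical Threshold

Define
$$\eta_c=B\inf_{\theta\ge0}\sqrt{\mathbb E(1-\theta S)^2}.$$
This equals $B\sqrt{\operatorname{Var}(S)/\mathbb ES^2}$ if $\mathbb ES^2<\infty$, and equals $B$ otherwise.

**Theorem 3** (Phase transition). *Let $0<\eta<B$.*

*(i) If $\eta>\eta_c$, then $M_p(\eta)=\eta$ for all $p\ge C/(\eta-\eta_c)$, where $C$ depends only on $B$ and the kernel. The minimax exponent is thus bounded uniformly in $\Delta$.*

*(ii) If $\eta<\eta_c$, there exist $c,r>0$ such that $M_p(\eta)\ge\eta+c\,\tau_p(r)$ for all $p$. The minimax exponent thus tends to infinity as $\Delta\to0$.*

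**Specialization to the SE and Matérn kernels.** The SE kernel has $\eta_c=0$. For the Matérn kernel, $\mathbb ES^2$ is finite exactly when $\nu>2$, and then $(\mathbb ES)^2/\mathbb ES^2=(\nu-2)/(\nu-1)$. Whatever the length-scale,
$$\eta_c=\begin{cases}B/\sqrt{\nu-1},&\nu>2,\\ B,&\nu\le2.\end{cases}$$
Since $\mathbb P(S>s)=\Theta(s^{-\nu})$, Poisson concentration gives $\tau_p(r)=\Theta(p^{-\nu/2})$ for fixed $r>0$. By (1) and Theorem 3(ii), the exponent below $\eta_c$ is $\Theta(\Delta^{-2/\nu})$.

**Corollary 2** (Lenient regret with an unknown optimum). *Fix $0<\eta_0<B$, and consider all $f\in\mathcal F_k(B)$ with $f^*\ge\eta_0$.*

*(i) If $\eta_0>\eta_c$, there is one $p$ such that, for every $\Delta>0$, some algorithm has lenient regret $\tilde O(d^p)$ at all horizons, with probability $1-O(1/d)$.*

*(ii) If $\eta_0<\eta_c$, no such $p$ exists for the indicator lenient regret.*

**Comparison to existing bounds.** Taking $h=0$ shows that $M_p(\eta)\ge B\tau_p(1)$. By Theorem 2(ii) with small $\eta$, any bound that is uniform over $\mathcal F_k(B)$ has an exponent of $d$ that diverges as $\Delta\to0$. This includes all bounds based on the maximum information gain. Corollary 2 shows that the divergence is caused entirely by functions whose maximum is not appreciably above $\eta_c$.

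## 4 Conclusion

We have determined the exponent of the dimension in good-action identification, both locally at each function and in the worst case for each threshold and margin.

The results have three limitations. Our constants grow at least exponentially in $1/\epsilon$, so subspace search is not proposed as a practical method. The proofs use rotational symmetry and do not cover the cube. Finally, the boundary cases $M_p(\eta)=\eta+\Delta$ and $\eta=\eta_c$ remain open.

## Appendix A. Proofs of Main Results

### A.1 Auxiliary Results

We use standard facts about spherical harmonics (Atkinson and Han, 2012). Let $du$ be the uniform probability measure on the unit sphere of $\mathbb R^n$. The degree-$i$ harmonics form a space of dimension $N_i\ge(n-1)^i/i!$, and $N_i$ is nondecreasing in $i$. The reproducing kernel of this space in $L^2(du)$ is $N_iG_i(\langle u,u'\rangle)$, where $G_i(1)=1$ and
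$$zG_i(z)=\frac{i+n-2}{2i+n-2}G_{i+1}(z)+\frac{i}{2i+n-2}G_{i-1}(z).$$
Iterating this recurrence gives
$$z^j=\sum_{i\le j}q_{j,i}G_i(z),\qquad q_{j,i}\ge0,\qquad \sum_iq_{j,i}=1,\qquad q_{j,j}\ge1-j^2/n.\tag{2}$$
Put $b_i(r)=\sum_jq_{j,i}\mathbb P(J_r=j)$.

**Lemma 1.** *The $H_i^W$ are mutually orthogonal projections in the RKHS. They sum to the identity and commute with orthogonal maps that fix $W$ pointwise. For $f\in\mathcal F_k(B)$ and $x=w+ru\in D$:*

*(a) $\|H_i^Wk_x\|_k^2=b_i(r)$, and $b_i(r)\to\mathbb P(J_r=i)$ uniformly in $r$ as $n\to\infty$.*

*(b) $\big|\sum_{i>p}H_i^Wf(x)\big|\le\tau_p(r)\sqrt{B^2-\|H_0^Wf\|_k^2}$.*

*(c) $\int\big(\sum_{i>p}H_i^Wf(w+ru)\big)^2du\le B^2/N_{p+1}$.*

*(d) For fixed $j$ and large $n$, the form $A$ of Section 2.3 has Frobenius norm at most $2B$.*

*Proof.* Expanding $e^{Srr'\langle u,u'\rangle}$ and using (2) gives $k=\sum_ik_i$, where
$$k_i(x,x')=G_i(\langle u,u'\rangle)\sum_jq_{j,i}\,\mathbb E\Big[e^{-S(\|w-w'\|^2+r^2+r'^2)/2}\frac{(Srr')^j}{j!}\Big].$$
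Each $k_i$ is positive semidefinite, and the members of its RKHS are degree-$i$ harmonics in $u$. Also $k_i(x,x)=b_i(r)$ and $\sum_{i>p}b_i(r)\le\tau_p(r)^2$.

By the sum theorem for kernels (Aronszajn, 1950), $\|f\|_k^2$ is the minimum of $\sum_i\|f_i\|_{k_i}^2$ over decompositions $f=\sum_if_i$. Any such series of finite cost converges uniformly, because $\tau_p(1)\to0$. Uniqueness of harmonic expansions forces $f_i=H_i^Wf$. The sum of the spaces is therefore orthogonal, and $H_i^Wk_x=k_i(\cdot,x)$. The commutation property follows from the invariance of $k_i$.

For (a), (2) gives $|b_i(r)-\mathbb P(J_r=i)|\le\mathbb E\min\{1,J_1^2/n\}\to0$. Part (b) is Cauchy–Schwarz.

On a single sphere, $k_i$ restricts to $b_i(r)G_i$. Hence
$$N_i\int H_i^Wf(w+ru)^2\,du\le b_i(r)\|H_i^Wf\|_k^2,\tag{3}$$
and summing over $i>p$ gives (c). Finally, $\|A\|_F$ is the norm of $u\mapsto A(u,\dots,u)$ in the RKHS of $\langle u,u'\rangle^j$. By (2), its square is $N_jq_{j,j}^{-1}\int A(u,\dots,u)^2du$. By (3), this is at most $B^2/q_{j,j}$, proving (d). ∎

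### A.2 The Direction Finder

**Lemma 2.** *Fix $j\ge1$ and $\gamma>0$, and let $A$ be as in Section 2.3. There is a procedure using $\tilde O(d^{\alpha(j)})$ samples for which the following hold with probability $1-O(1/d)$:*

*(a) It returns either nothing, or unit vectors with $|A(x^1,\dots,x^j)|\ge\gamma/4$.*

*(b) It returns vectors if $|A(u^*,\dots,u^*)|\ge\gamma$ for some unit vector $u^*$.*

*Proof.* **Step 1: an oracle for $A$.** Let $Y_i$ be the homogeneous extension of $u\mapsto H_i^Wf(w+ru)$, so that $|Y_i|\le B$ on the unit ball. For $\|y\|<1$, draw $u$ from the Poisson density $(1-\|y\|^2)/\|u-y\|^n$. A sample of $f$ at $w+ru$ then has mean $\sum_iY_i(y)$.

Let $L=\lceil\log^2d\rceil$. Markov's inequality gives $\|P'\|_\infty\le2L^2\|P\|_\infty$ on $[-\frac12,\frac12]$ for polynomials of degree at most $L$. By Hahn–Banach, there is a signed measure $\omega$ on this interval with total variation $\|\omega\|\le(2L^2)^j$ and
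$$\int t^i\,d\omega=\mathbf 1\{i=j\}\qquad(0\le i\le L).$$

Given unit vectors $x^1,\dots,x^j$, an oracle call does the following:

- Draw uniform signs $s_1,\dots,s_j$, and set $y=\frac1j\sum_is_ix^i$.
- Draw $t\sim|\omega|/\|\omega\|$, and take one sample using the Poisson density at $ty$.
- Multiply the result by $C_\omega\operatorname{sign}\omega(t)\prod_is_i$, where $C_\omega=\|\omega\|j^j/j!$.

By polarization, the mean output is $A(x^1,\dots,x^j)$, up to a bias of at most $C_\omega B2^{-L}$. The variance is at most $C_\omega^2(B^2+\sigma^2)=\tilde O(1)$.

The output contains independent $N(0,C_\omega^2\sigma^2)$ noise. Removing the bias therefore changes its law by at most $B2^{-L}/\sigma$ in total variation. Since we make polynomially many calls, we may treat the oracle as unbiased at a cost of $o(1/d)$ in probability. After dividing $A$ and $\gamma$ by $2B$, we may also assume $\|A\|_F\le1$.

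**Step 2: one trial.** Put $\Lambda=\log n$ and $\zeta^2=n^{1-\alpha(j)}\Lambda^{-2j-2}$. An *estimate* of a vector $a=A(\cdot,x^1,\dots,x^{j-1})$ is obtained by averaging $\tilde O(\zeta^{-2})$ fresh calls for each coordinate. It has the form $a+\xi$, with $\mathbb E\xi=0$ and $\mathbb E\xi\xi^\top\preceq\zeta^2I$. It is almost surely nonzero and costs $\tilde O(n^{\alpha(j)})$ samples.

Let $t_0=\lceil\log_2n\rceil+2j$. For $t=1,\dots,t_0$, let $x_{t,i}$ be a fresh estimate of $a_{t-i}$ normalized to unit length, for $1\le i<j$, and define
$$a_t=A(\cdot,x_{t,1},\dots,x_{t,j-1}).$$
For a nonpositive index, an "estimate" is a fresh $N(0,\zeta^2I)$ vector. The procedure stores only the $x_{t,i}$, which suffice to estimate $a_t$ later. The trial outputs fresh normalized estimates of $a_{t_0},\dots,a_{t_0-j+1}$. It *succeeds* if $|A|\ge\gamma/2$ at these vectors.

**Step 3: analysis under a tilted start.** Suppose $u^*$ is as in (b), and let $m$ be a large constant. For $t\le0$, define $a_t=\zeta\sqrt m\,u^*$. Let $\tilde{\mathbb P}$ be the law of the trial when the initial Gaussian vectors have this mean instead of zero. Define
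$$u_t=\frac{a_t}{\|a_t\|},\qquad m_t=\frac{\|a_t\|^2}{\zeta^2},\qquad v_t=|A(u_t,\dots,u_{t-j+1})|,\qquad \mu_t=\min\{n,2^{\max\{t,0\}}m\}.$$
Then $v_0\ge\gamma$. Choose $m$ so that, for all large $n$,
$$\sum_{t=1}^{t_0}\mu_{t-j}^{-1/4}\le\tfrac1{16}\min\{\gamma,1/j\}.\tag{4}$$
This is possible because the sum is $O(m^{-1/4})+t_0n^{-1/4}$.

At step $t$, write $x_{t,i}=\rho_i(u_{t-i}+\chi_i)$, where $\chi_i=\xi_i/\|a_{t-i}\|$ and $\rho_i>0$ normalizes. By multilinearity,
$$a_t=\Big(\prod_i\rho_i\Big)(\bar a_t+e_t),\qquad \bar a_t=A(\cdot,u_{t-1},\dots,u_{t-j+1}),$$
where $e_t$ collects the terms containing at least one $\chi_i$.

Given the past, the $\chi_i$ are independent and centered, with covariances at most $I/m_{t-i}$. The terms of $e_t$ are therefore orthogonal in $L^2$. Since $\|A\|_F\le1$,
$$\tilde{\mathbb E}\big[\|e_t\|^2\mid\text{past}\big]\le\prod_{i<j}(1+1/m_{t-i})-1.\tag{5}$$
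Symmetry of $A$ gives $\|\bar a_t\|\ge|\langle u_{t-j},\bar a_t\rangle|=v_{t-1}$. Consequently,
$$\|\bar a_t+e_t\|\ge v_{t-1}-\|e_t\|,\qquad v_t\ge\langle u_t,\bar a_t\rangle\ge v_{t-1}-2\|e_t\|.\tag{6}$$

Call step $t$ *regular* if every $\|\xi_i\|\le\Lambda\zeta\sqrt n$ and $\|e_t\|\le\mu_{t-j}^{-1/4}$. We claim that if steps $1,\dots,t$ are regular, then
$$v_t\ge3\gamma/4\qquad\text{and}\qquad m_t\ge\Lambda^3\mu_{t-1}\ge\mu_t.\tag{7}$$
By (4) and (6), both $v_t$ and $\|\bar a_t+e_t\|$ are at least $3\gamma/4$. By induction, $m_{t-i}\ge\mu_{t-i}$, which also holds for nonpositive indices. Thus $\|\chi_i\|\le\Lambda\sqrt{n/\mu_{t-i}}$, and so $\rho_i^2\ge\mu_{t-i}/(4\Lambda^2n)$. For $j\ge2$ and large $n$,
$$m_t\ge\frac{\gamma^2}{2\zeta^2}\prod_{i<j}\frac{\mu_{t-i}}{4\Lambda^2n}\ge\frac{\gamma^2\Lambda^4}{2\cdot4^{j-1}}\,\mu_{t-1}\ge\Lambda^3\mu_{t-1}.$$
For $j=1$, we have directly $m_t\ge\gamma^2\Lambda^4n$. This proves (7).

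If all earlier steps are regular, the right side of (5) is at most $2j/\mu_{t-j}$. By Markov's inequality, step $t$ is then irregular with probability at most $j\Lambda^{-2}+2j\mu_{t-j}^{-1/2}$. These probabilities sum to at most $1/8+o(1)$.

When all steps are regular, the last $j$ indices have $m_t\ge\Lambda^3n$. With probability $1-o(1)$, each output vector is then within $2\Lambda^{-1/2}$ of the corresponding $u_t$. Hence $\tilde{\mathbb P}(\text{success})\ge1/2$.

**Step 4: removing the tilt.** Fewer than $j^2$ Gaussian vectors were shifted, so $\mathbb E(d\tilde{\mathbb P}/d\mathbb P)^2\le e^{j^2m}$. By Cauchy–Schwarz, $\mathbb P(\text{success})\ge e^{-j^2m}/4$, which is a positive constant.

The procedure runs $\lceil\Lambda^2\rceil$ independent trials. It estimates $A$ at each output to within $\gamma/8$ by a median of means, using $\tilde O(1)$ calls and with failure probability at most $n^{-2}$ each. It returns an output whose estimate has absolute value at least $3\gamma/8$, if there is one. Both (a) and (b) follow. ∎

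### A.3 Bounding the Cost of Subspace Search

**Lemma 3.** *$\mathsf{Search}(p,\epsilon)$ uses $\tilde O(d^{\alpha(p)})$ samples. With probability $1-O(1/d)$, it does not give up, its final subspace $W$ is $(p,\epsilon)$-closed, and*
$$|\hat y-f(\hat x)|\le\epsilon/4,\qquad \hat y\ge\max_DH_0^Wf-3\epsilon/4.$$

*Proof.* The dimension of $W$, the grid size and the number of calls to the finder are bounded by constants. This gives the sample bound, and lets us assume that every call satisfies Lemma 2.

Suppose the finder returns $x^1,\dots,x^j$, enlarging $W$ to $W'$. Banach's theorem (1938) states that a symmetric multilinear form on a Euclidean space attains its maximum absolute value over unit vectors on the diagonal. Applying it to the span of the $x^i$ gives a point $x=w+ru\in W'\cap D$ with $|H_j^Wf(x)|\ge\gamma/4$.

Let $\phi=H_j^Wk_x$. Then $\|\phi\|_k\le1$ and $H_0^W\phi=0$. Moreover, $\phi$ is invariant under orthogonal maps fixing $W'$ pointwise, so $H_0^{W'}\phi=\phi$. Therefore
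$$\gamma/4\le|\langle f,\phi\rangle_k|\le\|(H_0^{W'}-H_0^W)f\|_k.$$
The range of $H_0^W$ is contained in that of $H_0^{W'}$. Each enlargement thus increases $\|H_0^Wf\|_k^2$ by at least $\gamma^2/16$. This quantity is at most $B^2$, so the procedure does not give up.

At termination, $|H_j^Wf|<\gamma$ on every grid sphere, for $1\le j\le p$. Since $H_j^Wf\in\mathcal F_k(B)$, the choice of $\delta$ gives $\|H_j^Wf\|_\infty\le2\gamma$. Hence $W$ is $(p,\epsilon)$-closed.

At some grid point, $H_0^Wf$ is within $\gamma$ of its maximum. By Lemma 1(c) and Chebyshev's inequality, $f$ at the random point drawn there is within $\gamma$ of $H_0^Wf$ with probability $1-O(1/d)$. With the same probability, all empirical means are accurate to within $\gamma$. Since $\gamma\le\epsilon/4$, the lemma follows. ∎

### A.4 The Lower Bound

**Lemma 4.** *Fix $\epsilon>0$ and integers $p,K\ge0$. Let $g\in\mathcal F_k(B)$ and $g_0=H_0^Wg$. Assume one of the following:*

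- *$p\ge1$, and $H_i^Wg=0$ for $1\le i\le p$;*
- *$p=0$, and $H_i^Wg=0$ for $i>K$.*

*Let $Q$ be a uniform rotation fixing $W$ pointwise. Run any algorithm on $g\circ Q$ for $T\le cd^{\alpha(p+1)}$ rounds, where $c>0$ is a small constant. Then the event $E$ that some sampled or returned point satisfies $g(Qx)\ge g_0(x)+\epsilon$ has probability at most $1/4$. If $p\ge1$, the law of the history is also within $1/8$ in total variation of its law under $g_0$.*

*Proof.* Let $P_1$ be the joint law of $Q$ and the history, including the algorithm's random seed.

**Case $p\ge1$.** Let $P_0$ be the joint law when the samples come from $g_0$, so that $Q$ is independent of the history. By Lemma 1(c), $\mathbb E_Q(g(Qx)-g_0(x))^2\le B^2/N_{p+1}$ for every fixed $x$. The chain rule and Chebyshev's inequality give
$$\mathrm{KL}(P_0\|P_1)\le\frac{TB^2}{2\sigma^2N_{p+1}},\qquad P_0(E)\le\frac{(T+1)B^2}{\epsilon^2N_{p+1}}.$$
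Since $N_{p+1}=\Omega(d^{p+1})$, Pinsker's inequality proves both claims.

**Case $p=0$.** We bound mutual information by Fisher information, an idea going back to Efroimovich (1979). On each great circle, $u\mapsto g(w+ru)$ is a trigonometric polynomial of degree at most $K$, bounded by $B$. By Bernstein's inequality, its spherical gradient has norm at most $KB$. Hence $\|\nabla_Q\,g(Qx)\|\le KB$ in the Hilbert–Schmidt metric.

Haar measure on $SO(n)$ satisfies the log-Sobolev inequality $\mathrm{Ent}(\varphi)\le\frac Cn\mathbb E[\|\nabla\varphi\|^2/\varphi]$ with a universal constant $C$ (Meckes, 2019, Chapter 5). Apply it to the likelihood of each history as a function of $Q$, and integrate over histories. The score is the martingale sum $\sigma^{-2}\sum_tz_t\nabla_Q\,g(Qx_t)$, so
$$I(Q;\text{history})\le\frac{CT(KB)^2}{n\sigma^2}.$$

Let $P_\otimes$ be the product of the two marginals of $P_1$. Concentration of Lipschitz functions on the sphere gives $P_\otimes(E)\le(T+1)e^{-c'n}$ for a constant $c'>0$. By data processing,
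$$P_1(E)\le\frac{I(Q;\text{history})+\log2}{c'n-\log(T+1)}.$$
This is at most $1/4$ when $T\le cd^2$ and $c$ is small. ∎

### A.5 Proofs of Theorem 1 and Corollary 1

**Theorem 1.** Choose a constant $K$ with $B\tau_K(1)\le\epsilon$. By Lemma 1(b), every $(K,\epsilon)$-closed $W$ satisfies $\max H_0^Wf\ge f^*-2\epsilon\ge\eta+\epsilon$. Hence $p\le K$.

For (i), apply Lemma 3 at levels $0,\dots,p$. If the algorithm stops at one of these levels, then $f(\hat x)\ge\hat y-\epsilon/4\ge\eta$. If it reaches level $p$, its final subspace satisfies $\max H_0^Wf\ge\eta+\epsilon$ by the definition of order. Then $\hat y\ge\eta+\epsilon/4$, and it stops.

For (ii), minimality of $p$ gives a $(p-1,\epsilon)$-closed $W$ with $\max H_0^Wf<\eta+\epsilon$. Set
$$g=f-\sum_{i=1}^{p-1}H_i^Wf\quad\text{if }p\ge2,\qquad g=\sum_{i\le K}H_i^Wf\quad\text{if }p=1.$$
In both cases $\|g\|_k\le B$, $\|g-f\|_\infty\le\epsilon$ and $H_0^Wg=H_0^Wf$. Lemma 4, with $p-1$ in place of $p$, proves the claim on average over $Q$, and hence for some $Q$. ∎

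**Corollary 1.** For (i), let $W$ be $(1,\epsilon)$-closed and put $r=\operatorname{dist}(z,W)$. Then $H_i^Wf(z)=\beta b_i(r)$, so $b_1(r)\le\epsilon/\beta$. The function $\mathbb P(J_r=1)$ is continuous and positive on $(0,1]$. By Lemma 1(a), small $\epsilon$ and large $d$ therefore force $r$ to be near zero and $b_0(r)$ to be near one. This gives $H_0^Wf(z)\ge\eta+\epsilon$, so the order is at most one. Theorem 1(i) applies.

For (ii), let $W$ be a line containing $z$, and let $x\in W^\perp$ be a unit vector. Put
$$\phi=\sum_{i>p}H_i^Wk_x,\qquad g=f+\frac B2\frac{\phi}{\|\phi\|_k}.$$
Then $g\in\mathcal F_k(B)$, $H_0^Wg=f$, and $g(x)\ge\frac B2(\tau_p(1)-o(1))>2\beta$. Any $\Delta$-optimal point of $g\circ Q$ triggers the event $E$ of Lemma 4 with $\epsilon=\beta-\Delta$.

On $g\circ Q$, the algorithm thus stops within $cd^{p+1}$ rounds with probability at most $1/4+0.1$. On $f$, this probability is at most $1/4+0.1+1/8<1/2$. ∎

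### A.6 Proof of Theorem 2

Fix unit vectors $\mathbf e\in W$ and $\mathbf e'\in W^\perp$. For $z=(t,r)\in\mathbb D$, write $x(z)=t\mathbf e+r\mathbf e'$. Then
$$\langle H_0^Wk_{x(z)},H_0^Wk_{x(z')}\rangle_k=\int\psi\big((t-t')^2+r^2+r'^2-2rr'\langle u,\mathbf e'\rangle\big)\,du\ \longrightarrow\ \kappa(z,z')\tag{8}$$
uniformly as $n\to\infty$, because $\psi$ is uniformly continuous and $\int\langle u,\mathbf e'\rangle^2du=1/n$.

**Upper bound.** We prove the following claim, from which Theorem 1(i) gives the result.

> $(\ast)$ If $M_p(\eta)<\eta+\Delta$, then for all small $\epsilon$ and large $d$, every $f\in\mathcal F_k(B)$ with margin $\Delta$ and every $(p,\epsilon)$-closed $W$ satisfy $\max H_0^Wf\ge\eta+\epsilon$.

Suppose not. Then there are counterexamples $(f_m,W_m)$ with $\epsilon_m\to0$ and $d_m\to\infty$. Choose $\mathbf e,\mathbf e'$ so that a maximizer of $f_m$ equals $x(z_m)$ for some $z_m=(t_m,r_m)$. Set
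$$h_m(z)=H_0^{W_m}f_m(x(z)),\qquad \beta_m=\|H_0^{W_m}f_m\|_k.$$
Then $h_m<\eta+\epsilon_m$ on $\mathbb D$. Closedness and Lemma 1(b) give
$$\eta+\Delta\le h_m(z_m)+\epsilon_m+\tau_p(r_m)\sqrt{B^2-\beta_m^2}.\tag{9}$$

The $h_m$ are uniformly bounded and equicontinuous. Along a subsequence, $h_m\to h$ uniformly, $\beta_m\to\beta$, and $z_m$ converges. Clearly $h\le\eta$. By Cauchy–Schwarz and (8), every finite collection of points $z^i$ and coefficients $c_i$ satisfies
$$\Big(\sum_ic_ih(z^i)\Big)^2\le\beta^2\sum_{i,i'}c_ic_{i'}\kappa(z^i,z^{i'}).$$
This is equivalent to $\|h\|_\kappa\le\beta$. Passing to the limit in (9) gives $\eta+\Delta\le M_p(\eta)$, a contradiction.

**Lower bound.** Take $h$ and $z=(t,r)$ whose value in the definition of $M_p(\eta)$ exceeds $\eta+\Delta$, and let $\beta=\sqrt{B^2-\|h\|_\kappa^2}$. Multiply $h$ and $\beta$ by a factor slightly below one. Then approximate $h$ in norm by a finite sum $\sum_ic_i\kappa(\cdot,z^i)$, which we again call $h$. Since $\eta>0$, we can arrange that, for some $\epsilon\in(0,\eta)$ and some finite $K$,
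$$\max h<\eta-\epsilon,\qquad \|h\|_\kappa^2+\beta^2<B^2,\qquad h(z)+\beta\sqrt{\mathbb P(p<J_r\le K)}>\eta+\Delta.$$

Let $W=\mathbb R\mathbf e$, and define
$$g_0=\sum_ic_iH_0^Wk_{x(z^i)},\qquad \phi=\sum_{p<i\le K}H_i^Wk_{x(z)},\qquad g=g_0+\beta\frac{\phi}{\|\phi\|_k}.$$
The two summands of $g$ are orthogonal, and $\phi(x(z))=\|\phi\|_k^2$. By (8) and Lemma 1(a), for large $d$,
$$\|g\|_k\le B,\qquad \max g_0<\eta-\epsilon,\qquad g(x(z))>\eta+\Delta.$$
Scale $g$ down so that its maximum is exactly $\eta+\Delta$. The first two inequalities are preserved, and Lemma 4 completes the proof. ∎

### A.7 Proofs of Theorem 3 and Corollary 2

**Above the critical threshold.** Since $\eta_c<\eta<B$, we have $\mathbb ES^2<\infty$. The infimum defining $\eta_c$ is attained at $\theta=\mathbb ES/\mathbb ES^2>0$.

Let $h$ be feasible for $M_p(\eta)$. Fix $t$, and put $\varphi(\rho)=h(t,\sqrt\rho)$ for $0\le\rho\le1-t^2$. On this segment, $\kappa$ restricts to $\mathbb E[e^{-S\rho/2}e^{-S\rho'/2}]$. Hence $\varphi(\rho)=\mathbb E[a(S)e^{-S\rho/2}]$ for some $a$ with $\mathbb Ea(S)^2\le B^2$. By Cauchy–Schwarz,
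$$\varphi(\rho)+2\theta\varphi'(\rho)=\mathbb E\big[a(S)(1-\theta S)e^{-S\rho/2}\big]\le\eta_c.$$
Integrating from $\varphi(0)\le\eta$, and using concavity of $1-e^{-\rho/(2\theta)}$ on $[0,1]$, gives
$$\varphi(\rho)\le\eta_c+(\eta-\eta_c)e^{-\rho/(2\theta)}\le\eta-(\eta-\eta_c)(1-e^{-1/(2\theta)})\,\rho.$$
On the other hand, for $p\ge1$,
$$\tau_p(\sqrt\rho)^2\le\frac{\mathbb E[J_{\sqrt\rho}(J_{\sqrt\rho}-1)]}{p(p+1)}\le\frac{\rho^2\,\mathbb ES^2}{p^2}.$$
Let $C=B\sqrt{\mathbb ES^2}/(1-e^{-1/(2\theta)})$. For $p\ge C/(\eta-\eta_c)$, these bounds give $\varphi(\rho)+B\tau_p(\sqrt\rho)\le\eta$. Together with (1), this proves (i).

**Below the critical threshold.** For $\rho\in(0,1]$, define
$$m_i=\mathbb E[S^ie^{-S\rho}],\qquad \theta=\frac{m_1}{m_2},\qquad v=m_0-\frac{m_1^2}{m_2}=\mathbb E\big[(1-\theta S)^2e^{-S\rho}\big].$$
We have $B^2v\to\eta_c^2$ as $\rho\to0$. If $\mathbb ES^2<\infty$, this follows from dominated convergence. Otherwise $m_2\to\infty$, and $m_1\le s+\sqrt{m_2\,\mathbb P(S>s)}$ for every $s>0$, so $v\to1$.

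Fix $\rho$ with $B^2v>\eta^2$, and define
$$\varphi(y)=\frac\eta v\,\mathbb E\big[(1-\theta S)e^{-S(y+\rho)/2}\big],\qquad h(t,r)=\varphi(t^2+r^2).$$
We can write
$$\kappa((t,r),(t',r'))=\mathbb E\big[e^{-S(t^2+r^2)/2}\,e^{-S(t'^2+r'^2)/2}\,e^{Stt'}\big],$$
and $e^{Stt'}-1$ is a positive semidefinite kernel. It follows that
$$\|h\|_\kappa^2\le\frac{\eta^2}{v^2}\,\mathbb E\big[(1-\theta S)^2e^{-S\rho}\big]=\frac{\eta^2}v<B^2.$$

By construction, $\varphi(\rho)=\eta$ and $\varphi'(\rho)=0$. The derivative of $e^{y/(2\theta)}\varphi'(y)$ is a positive multiple of $-\mathbb E[S(1-\theta S)^2e^{-S(y+\rho)/2}]$, which is nonpositive. Thus $\varphi$ is maximized at $\rho$, and $h\le\eta$ on $\mathbb D$. Evaluating at $(0,\sqrt\rho)$ gives
$$M_p(\eta)\ge\eta+\tau_p(\sqrt\rho)\sqrt{B^2-\eta^2/v},$$
which proves (ii). The statements about the exponent follow from Theorem 2. ∎

**Corollary 2.** For (i), take $p=\max\{2,\lceil2C/(\eta_0-\eta_c)\rceil\}$. We may assume $\Delta\le\eta_0-\eta_c$, since decreasing $\Delta$ only increases the lenient regret.

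Consider the finitely many thresholds $\eta=\eta_0+(i-1)\Delta/2$ with integer $i\ge0$ and $\eta\le B-\Delta/2$. Each satisfies $M_p(\eta)=\eta$ by Theorem 3(i). Choose one $\epsilon$ for which $(\ast)$ holds at all of them with margin $\Delta/2$.

For any $f$ in the class, one of these thresholds lies in $[f^*-\Delta,\ f^*-\Delta/2]$. By $(\ast)$ and Lemma 3, $\mathsf{Search}(p,\epsilon)$ returns a $\Delta$-optimal point with probability $1-O(1/d)$. This procedure does not use the threshold, and playing its output thereafter incurs no further lenient regret.

For (ii), Theorem 3(ii) gives $M_p(\eta_0)>\eta_0$ for every $p$. Apply Theorem 2(ii) with $\eta=\eta_0$ and $\Delta$ sufficiently small. ∎
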